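# Near-Optimal Convergence Time for Rate Control from Congested-Link Counts on Paths of Bounded Length

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how fast total user utility can be maximized when links keep no prices and each session learns only the number of congested links on its path. Sessions work in synchronous slots and may probe by announcing rates other than those they finally adopt. For nondecreasing concave utilities of bounded slope and paths of at most $H$ links, we give a deterministic algorithm that finds feasible rates of accuracy $\epsilon$ in $H^4\epsilon^{-1}\,\mathrm{polylog}(HR/\epsilon)$ slots. Here $R$ bounds the oversubscription of the links, and accuracy is relative to the slope bound times the maximum throughput. The usual subgradient bound for this feedback is of order $\epsilon^{-2}$. If the utilities are uniformly strongly concave relative to entropy and the sessions share random numbers, $\epsilon^{-1}$ improves to $\epsilon^{-1/2}$, with accuracy in expectation. For bounded $H$, both bounds are optimal up to logarithmic factors, even against algorithms whose links keep arbitrary state and send arbitrary messages.**

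## I. Introduction

Rate control decides how elastic sessions share the links of a network. A standard objective is to maximize the sum of the users' concave utilities subject to the link capacities [2]. Most distributed solutions rely on prices. Each link computes a real number from its load, and each session responds to the sum of these numbers along its path [2], [3].

Kar, Sarkar and Tassiulas [1] showed that much less is needed for convergence. Their links only compare load with capacity, and a session is told how many of its links are overloaded. They did not bound the convergence time, and their experiments show a conflict between speed and accuracy. This is typical of subgradient iterations, whose standard analysis calls for order $1/\epsilon^2$ steps. With real-valued prices, order $1/\epsilon$ steps suffice [5], and strong concavity permits further acceleration [6]. It therefore appears that simple links cost a quadratic slowdown.

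We show that on paths of bounded length they cost only logarithmic factors. We keep the links and the feedback of [1] and change only the sessions, which run synchronously and are allowed to probe. For concave utilities of bounded slope, a deterministic algorithm needs $\tilde O(1/\epsilon)$ slots, where $\tilde O$ hides logarithmic factors (Theorem 1). If the utilities also have curvature $\mu$ and the sessions share random numbers, $\tilde O(1/\sqrt{\epsilon(\epsilon+\mu)})$ slots suffice for expected accuracy $\epsilon$ (Theorem 2). The size of the network enters only through the logarithm of the oversubscription. No exchange of messages between sessions and their links can improve either bound by more than logarithmic factors (Theorem 3).

The obstacle is precision. By scaling their rates together, the sessions can measure a smooth path price to within about $1/k$ in $k$ slots. An accelerated method accumulates such errors [13], and we can afford only polylogarithmically many slots per step. Three ideas remove the obstacle.

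1. The sessions measure price *changes* by exaggerating their moves. The error is then proportional to the size of the move, and for second differences it is proportional to its square.
2. Steps are grouped into nested blocks. Each block corrects the prices used in its two halves, so that only quadratic errors remain.
3. A slight damping of every block pays for these quadratic errors.

Section II states the problem and Section III gives the algorithm. Section IV contains the theorems, which are proved in the Appendix. Section V discusses their scope, Section VI covers earlier work, and Section VII concludes.

## II. Problem Statement

A set $S$ of sessions shares a set $L$ of links with capacities $c_l>0$. Session $s$ uses the links $L_s$, and link $l$ carries the sessions $S_l$. Session $s$ has a rate interval $X_s=[b_s,B_s]$, with $b_s\ge0$ and $B_s>0$, and a concave nondecreasing utility $U_s$ on $X_s$. The *load* of link $l$ under a rate vector $x$ is $v_l(x)=\sum_{s\in S_l}x_s/c_l$. The problem is

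**P:**
$$\max\ U(x)=\sum_s U_s(x_s)\quad\text{subject to}\quad v_l(x)\le1\ \ \forall l,\qquad x_s\in X_s\ \ \forall s .$$

Time is slotted. In each slot every session announces a number $x_s\ge0$, which need not lie in $X_s$, and receives
$$N_s(x)=\big|\{l\in L_s: v_l(x)>1\}\big| .$$
There is no other communication. At the end, each session selects its rate.

Let $U^*$ be the optimal value of **P**, let $A$ bound the slopes of the utilities, and let
$$\Theta=\max\Big\{\sum_s x_s:\ 0\le x\le B,\ v_l(x)\le1\ \forall l\Big\}$$
be the maximum throughput. We call $x$ *$\epsilon$-optimal* if it is feasible for **P** and $U(x)\ge U^*-\epsilon A\Theta$. For throughput maximization with $b=0$, this is a $(1-\epsilon)$-approximation.

## III. A Distributed Algorithm

The algorithm uses the target $\epsilon\in(0,1]$ and the bounds of Section IV-A: slope $A$, path length $H$, oversubscription $R$ and curvature $\mu$. We divide the utilities by $A$, so that $A=1$. With $C_0$ a large absolute constant, put
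$$\Lambda=\Big\lceil C_0\log\frac{2HR}{\epsilon}\Big\rceil,\quad \sigma=\frac{\epsilon}{H\Lambda^{18}},\quad \hat\mu=\mu+H\sigma,\quad \alpha=\frac1{200}\sqrt{\frac{\sigma\hat\mu}{H}},\quad \delta=\frac1\Lambda .$$
Let $J$ be the largest positive integer with $2^J\alpha\le 1/(H^3\Lambda^{10})$, or $J=0$ if there is none. For the levels $j\le J$, put
$$k_j=\Big\lceil \frac{2^{j-J}}{\alpha}\Big\rceil,\qquad a_0=\alpha,\qquad a_j=(1-\delta)a_{j-1}(2-a_{j-1}),\qquad \lambda_j=\frac{1-a_{j-1}}{2-a_{j-1}} .$$

### A. Measuring prices by counting

Define a link price and the corresponding path price by
$$\phi(v)=2\pi+4\arctan\frac{v-1}{\sigma},\qquad p_s(x)=\sum_{l\in L_s}\phi(v_l(x)).$$
No link computes $\phi$. Instead, a *sweep* of length $k$ at $x$ estimates $p_s(x)$ by
$$\frac{4\pi}{k}\sum_{i=1}^k N_s(x/t_i),\qquad t_i=\max\Big\{\frac12,\ \phi^{-1}\Big(\frac{4\pi(i-\omega)}k\Big)\Big\}. \tag{1}$$
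The *deterministic version* of the algorithm takes $\omega=1/2$ and $\mu=0$. In the *dithered version*, each sweep uses a fresh uniform $\omega\in(0,1)$, common to all sessions.

The price varies on the scale $r(v)=\sigma+|v-1|$, so we use the coordinate $\xi(v)=\int_1^v dt/r(t)$. Let $\gamma=1/(40H)$. The *grid points* are the loads in $[1/2,3/2]$ at which $\xi$ is a multiple of $\gamma$. The *cell* of a load is the number of grid points strictly below it. If the sessions announce $w/\tau$ for every grid point $\tau$, each learns which nonzero cells its links occupy under $w$.

The procedure $\mathrm{Diff}_j(y,x)$ estimates $p(x)-p(y)$. Write $a=2^j\alpha$ and $x(t)=y+t(x-y)$.

1. Find the occupied cells under $y$, and under $x(t)$ for each $t=(\gamma\sigma/9)(1+\gamma)^i\le1/(36a)$, $i\ge0$. Session $s$ calls $t$ *safe* if every nonzero cell it finds there is within one of cell 0 or of a cell it found under $y$. Its *gain* $K_s$ is the largest power of two in $[2,1/(36a)]$ such that all tested $t\le K_s$ are safe. If there is none, $K_s=1$.
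2. For each $K=1,2,4,\ldots$ up to $1/(36a)$, make sweeps of length $k_j$ at $x(t)$ for the nodes $t=\frac K2(1-\cos\frac{i\pi}\Lambda)$, $0\le i\le\Lambda$.
3. Session $s$ interpolates its values for $K=K_s$ by a polynomial $\hat G(t)$ of degree at most $\Lambda$, and returns $\hat G(1)-\hat G(0)$.

For $x=\lambda_jx^{(1)}+(1-\lambda_j)x^{(2)}$, the procedure $\mathrm{Sec}_j(y,x^{(1)},x^{(2)})$ estimates the second difference
$$\lambda_jp(x^{(1)})+(1-\lambda_j)p(x^{(2)})-p(x). \tag{2}$$
It performs steps 1 and 2 for each of the targets $x^{(1)},x^{(2)},x$. A session uses the smallest of its three gains, and combines the three interpolants into one polynomial $\hat G$ with the coefficients in (2). It returns $\hat G(1)-\hat G(0)-\hat G'(0)$ if that gain exceeds 1, and $\hat G(1)$ otherwise.

### B. An iterative optimization algorithm

Let $\beta=b+\sigma(B-b)/R$, and define
$$h(w)=-U(w)+H\sigma\sum_s w_s\log\frac{w_s}{B_s},\qquad \mathrm{KL}(w,z)=\sum_s\Big(w_s\log\frac{w_s}{z_s}-w_s+z_s\Big).$$
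A *block* takes rates $y$, a vector $z$ toward which they are moving, and an estimate $q$ of $p(y)$. It returns $(y',z',x,\bar q)$. Here $x$ is the mean of the points at which it used prices, and $\bar q$ estimates $p(x)$. Operations on vectors are coordinatewise.

**Block of level 0**

1. $x=(1-\alpha)y+\alpha z$, $\ \bar q=q+\mathrm{Diff}_0(y,x)$, $\ g=N(z/2)$.
2. $z'$ minimizes $\alpha[h(w)+\langle\bar q+4g,w\rangle]+(1-\alpha)\hat\mu\,\mathrm{KL}(w,z)$ over $\beta\le w\le B$.
3. $y'=(1-\alpha)y+\alpha z'$.

**Block of level $j\ge1$**

1. Run a block of level $j-1$ on $(y,z,q)$, obtaining $(y^{(1)},z^{(1)},x^{(1)},\bar q^{(1)})$.
2. Run a block of level $j-1$ on $(y^{(1)},z^{(1)},q+\mathrm{Diff}_j(y,y^{(1)}))$, obtaining $(y^{(2)},z^{(2)},x^{(2)},\bar q^{(2)})$.
3. *Damp:* $y'=\delta y+(1-\delta)y^{(2)}$ and $z^\circ=z^{\delta}(z^{(2)})^{1-\delta}$.
4. *Remeasure:* $x=\lambda_jx^{(1)}+(1-\lambda_j)x^{(2)}$ and $\bar q=q+\mathrm{Diff}_j(y,x)$.
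5. *Correct:* let $z'$ be $z^\circ e^{-\kappa/\hat\mu}$ clipped to $[\beta,B]$, where
$$\kappa=a_j\big[\bar q+\mathrm{Sec}_j(y,x^{(1)},x^{(2)})-\lambda_j\bar q^{(1)}-(1-\lambda_j)\bar q^{(2)}\big].$$

With exact measurements, $\kappa$ would be zero.

**Main loop.** Start from $y=z=\beta$ and perform $\lceil\Lambda/a_J\rceil$ *epochs*. An epoch obtains $q$ from a sweep of length $k_J$ at $y$, runs a block of level $J$, and replaces $(y,z)$ by $(y',z')$.

**Final rates.** Announce $y-t(y-b)$ for $t=\sigma,2\sigma,4\sigma,\ldots$ below 1, and for $t=1$. Let $t_s$ be the smallest of these values at which session $s$ receives the count 0. Its final rate is $\hat x_s=y_s-t_s(y_s-b_s)$.

### C. Distributed implementation

The links behave as in [1]. Each reads the rates declared in the packets, compares their sum with its capacity, and adds the resulting bit to a counter in the acknowledgments.

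Each session computes its own coordinate of every vector. The schedule of slots depends only on the common parameters. In particular, a session takes part in the sweeps for all gains, and its own gain only determines which results it uses. Sessions need no identifiers and do not know which links they share.

## IV. Convergence Analysis

### A. Assumptions

The sessions know the constants in the following assumptions.

*Assumption 1 (Bounded slope):* Every $U_s$ is concave, nondecreasing and $A$-Lipschitz on $X_s$.

*Assumption 2 (Path length and oversubscription):* There are $H,R\ge1$ such that $|L_s|\le H$ for all $s$, and $b+(B-b)/R$ is feasible for **P**.

Such an $R$ exists whenever the minimum rates leave spare capacity on every link. If $b=0$, one can take $R=\max\{1,\max_l v_l(B)\}$. Linear and non-differentiable utilities are allowed, and the optimum need not be unique.

*Assumption 3 (Curvature):* For some $\mu\in[0,1/2]$, every function $U_s(x)+\mu A\,x\log x$ is concave on $X_s$.

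For example, $w_s\log x$ satisfies Assumption 3 when $b_s>0$ and $\mu A\le w_s/B_s$.

### B. Convergence with concave utilities

**Theorem 1:** Under Assumptions 1 and 2, the deterministic version produces $\epsilon$-optimal rates in
$$O\Big(\frac{H^4}{\epsilon}\log^{32}\frac{2HR}\epsilon\Big)$$
slots. The announced load of every link is at most 6 in every slot.

### C. Convergence with strongly concave utilities

**Theorem 2:** Under Assumptions 1–3, the dithered version stops after
$$O\Big(\frac{H^4}{\sqrt{\epsilon(\epsilon+\mu)}}\log^{32}\frac{2HR}\epsilon\Big)$$
slots. Its output $\hat x$ is always feasible, and $\mathbb E[U^*-U(\hat x)]\le\epsilon A\Theta$.

### D. A matching lower bound

In a *general algorithm*, each slot consists of arbitrary messages from the sessions to their links, followed by arbitrary replies. Sessions and links may have identifiers, unlimited memory and shared randomness. Initially they know only their own data and the constants above. This includes the usual price-based schemes.

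**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $\mu\in[0,1/2]$. For every general algorithm that outputs feasible rates after $T$ slots, some network satisfying Assumptions 1–3 with $A=1$ and $H=R=2$ has
$$\mathbb E[U^*-U(\hat x)]\ge\frac{c\,\Theta}{T+\mu T^2}.$$

Accuracy $\epsilon$ thus requires $\Omega(1/\sqrt{\epsilon(\epsilon+\mu)})$ slots as $\epsilon\to0$. For fixed $H\ge2$, this matches Theorems 1 and 2 up to the logarithmic factor.

## V. Discussion

### A. The subgradient barrier

The vector $N(x)$ is a subgradient of the total overload $\sum_lc_l(v_l(x)-1)^+$. For general Lipschitz convex functions in high dimension, order $1/\epsilon^2$ subgradients are necessary [10]. Theorem 1 avoids this bound by using two features of networks. One common scaling of the rates moves all links across their thresholds, so a single sweep evaluates every path price. Also, a session has at most $H$ links, so it can verify that an exaggerated move has displaced none of them too far.

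### B. Limitations

The guarantees concern the final rates and not the probes. If links measure actual traffic instead of reading declared rates, the probes cause temporary overload and underuse. The powers of $H$ and of the logarithm are large and have not been optimized. The theorems determine the order of convergence that this feedback permits. We have run no experiments and claim no speedup at practical accuracies.

## VI. Related Work

The closest work is [1], which introduced the feedback studied here and proved asymptotic convergence by adapting Poljak's method [4]. Restarted subgradient methods converge linearly on polyhedral problems [17], but their speed depends on an error-bound constant of the instance.

In [5], Yu and Neely obtain error $O(1/T)$ for general concave utilities using a real-valued queue at each link. In [6], Beck et al. accelerate the dual method for strongly concave utilities. Bartal, Byers and Raz [7] gave polylogarithmic distributed algorithms for linear objectives and proved an $\Omega(1/\epsilon)$ lower bound on rounds. Theorem 3 is a locality argument of the same kind, included to cover every $\mu$.

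Accelerated width-independent algorithms are known for proportional fairness [8] and, recently, for packing and covering linear programs [9]. They have no polynomial dependence on $H$, but they use exact loads or exact matrix-vector products.

Another line of work shortens the messages while keeping state at the sender. Random marking [14] encodes a price stored at the link. The quantized dual methods of [15] maintain explicit dual variables. Differential quantization [16] preserves acceleration by remembering past quantization errors. Our links store neither prices nor errors.

Several of our tools are borrowed. The smooth penalty follows Nesterov [11]. Apart from the guard term $g$, a block of level 0 is an accelerated entropic step of the type in [12]. The damping is Krasnoselskii–Mann averaging, and the random offset in (1) is classical dithering. Building a gradient from differences at nested reference points comes from variance reduction [18]. The new elements are the measurement of first and second price differences from counts, and the recursion that cancels first-order measurement errors.

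## VII. Conclusions and Future Work

For synchronous sessions that may probe, on paths of bounded length, counts of congested links give the same worst-case convergence time as arbitrary feedback, up to logarithmic factors. For general concave utilities of bounded slope, no randomness is needed.

We do not know whether Theorem 2 holds without shared randomness. The best dependence on $H$ is also open, as is the possibility of reaching these rates asynchronously.

## Appendix

Throughout, $A=1$, and $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ so large that $\Lambda$ dominates these constants and $\log(HR/\sigma)\le\Lambda/10$. Then
$$\hat\mu\le1,\quad \sigma\le200\alpha,\quad a_j\le2^j\alpha\le\tfrac1{200},\quad k_j\le2/\alpha,\quad J\le\Lambda/4,\quad 2^{-\Lambda}\le\sigma^3 .$$
Put $\Gamma=H\Lambda^6$. Since $\beta\ge\sigma B/R$, each term of $h$ is 2-Lipschitz on $[\beta_s,B_s]$. Also, $h(w)-\hat\mu\sum_sw_s\log w_s$ is convex.

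Let $W=\{w:\beta\le w\le B,\ v_l(w)\le3\ \forall l\}$. Every $w\in W$ has $\sum_sw_s\le3\Theta$. For $y\in W$, say that $x$ is *$a$-ahead* of $y$ if $x=(1-a)y+aw$ for some $w\in W$.

Define the metric $\rho(v,v')=\min\{1,|\xi(v)-\xi(v')|\}$, and write $\rho_l(y,x)=\rho(v_l(y),v_l(x))$. Since $\xi'=1/r$ and $r$ is 1-Lipschitz,
$$\tfrac12\rho(v,v')\le\min\{1,|v'-v|/r(v)\}\le2\rho(v,v'). \tag{3}$$

Let $F(x)=\sum_lc_l\int_0^{v_l(x)}\phi$, so that $\nabla F=p$, and let $D(y,x)=F(y)-F(x)-\langle p(x),y-x\rangle$. With $v=v_l(y)$, link $l$ contributes $c_l\int|t-v|\phi'(t)\,dt$ to $D(y,x)$, where the integral is over the interval between its two loads. We have $\phi'(t)\ge\sigma/r(v)^2$ for $|t-v|\le r(v)$. Hence (3) gives
$$D(y,x)\ge\frac\sigma8\sum_lc_l\,\rho_l(y,x)^2. \tag{4}$$

Finally, let $\mathcal H(z,w)=\sum_s(\sqrt{z_s}-\sqrt{w_s})^2$. This function is convex, its square root is a metric, and $\mathcal H\le\mathrm{KL}$.

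**Lemma 1:** Suppose that $y\in W$ and that the targets of a call to $\mathrm{Diff}_j$ or $\mathrm{Sec}_j$ are $2^j\alpha$-ahead of $y$. Let
$$\theta_s=\min\{1,\ 2^j\alpha+H\max\rho_l(y,x)\},$$
with the maximum over $l\in L_s$ and the targets $x$. At session $s$, the error of $\mathrm{Diff}_j$ is at most $\Gamma\theta_s/k_j$, that of $\mathrm{Sec}_j$ is at most $\Gamma\theta_s^2/k_j$, and that of a sweep of length $k_j$ is at most $\Gamma/k_j$. In the dithered version, each of these errors has mean at most $\Gamma\sigma$ in absolute value, given the history before the measurement. A call takes $O(\Lambda^2(k_j+H^2))$ slots.

*Proof:* Write $a=2^j\alpha$ and $k=k_j$. There are $O(H\Lambda)$ grid points, $O(H\Lambda)$ tested values of $t$, and $O(\Lambda^2)$ sweeps. This gives the slot count.

*Sweeps.* A link with load $v>1/2$ contributes to (1) a number within $4\pi/k$ of $\phi(v)$, with mean $\phi(v)$ if $\omega$ is uniform. A link with $v\le1/2$ contributes 0, while $\phi(v)\le8\sigma\le C/k$. So a sweep has error at most $CH/k$, and mean error at most $8H\sigma$ when dithered.

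*The gain is not too large.* Fix a target $x$, and put $\Delta_l=v_l(x)-v_l(y)$ and $r_l=r(v_l(y))$. Note that $|\Delta_l|\le3a$. We claim that a gain $K\ge2$ satisfies
$$K|\Delta_l|\le r_l/3\qquad\forall l\in L_s. \tag{5}$$
Suppose that this fails for some $l$. Since $K|\Delta_l|\le1/12$, we have $r_l<1/4$. Consider the tested $t$ with $t|\Delta_l|\le r_l/3$, all of which are below $K$. Along them, the load of $l$ stays in $[2/3,4/3]$ and $r$ stays in $[2r_l/3,4r_l/3]$.

Starting from $t=0$, each successive value moves the load by at most $\gamma r_l/3$, and hence by at most one cell. The last value has $t|\Delta_l|\ge r_l/4$, so $\xi$ has moved by at least $3/16=7.5H\gamma$. The link therefore visits at least $7H$ nonzero cells. Safety permits at most $3(H+1)\le6H$ cells, a contradiction.

*The gain is not too small.* If $t|\Delta_l|\le\gamma r_l/2$ for all $l\in L_s$, then $\xi$ moves by less than $\gamma$ on each link, so $t$ is safe. The gain is thus at least half of $\min\{1/(36a),\ \min_l\gamma r_l/(2|\Delta_l|)\}$, and it is at least 1. By (3),
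$$1/K\le C\theta_s. \tag{6}$$

*Interpolation.* If $K=1$, then 0 and 1 are nodes, and the output combines at most three sweeps. The claims follow from (6).

Now let $K\ge2$ and $G(t)=p_s(x(t))$. The function $\phi$ is a constant plus $4\,\mathrm{Im}\log(\sigma+\mathrm i(v-1))$. For $n\ge1$, its $n$th Taylor coefficient at $v$ is therefore at most $4(\sqrt2/r(v))^n$ in absolute value. Let $P$ be the Taylor polynomial of $G$ at 0 of degree $\Lambda$. By (5), on $[0,K]$,
$$|G-P|\le4H2^{-\Lambda}\le CHa^2/k. \tag{7}$$
So $|\hat G-P|\le CH/k$ at the nodes.

We use two classical facts about a polynomial $Q$ of degree at most $\Lambda$ on $[0,K]$. First, $\max|Q|$ is at most $1+\frac2\pi\log(\Lambda+1)$ times its largest absolute value at our Chebyshev nodes [19, Theorem 15.2]. Second, $\max|Q'|\le(2\Lambda^2/K)\max|Q|$, which is Markov's inequality [20]. Hence
$$|\hat G'-P'|\le\frac{CH\Lambda^3}{kK},\qquad|\hat G''-P''|\le\frac{CH\Lambda^5}{kK^2}. \tag{8}$$
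The first bound, with (6) and (7), proves the claim for Diff.

The second shows that $\hat G(1)-\hat G(0)-\hat G'(0)$ is within $CH\Lambda^5\theta_s^2/k$ of $G(1)-G(0)-G'(0)$. Now $G(0)$ is the same for the three targets, and $G'(0)$ is linear in $x-y$. Both cancel in the combination (2), which proves the claim for Sec.

Given the history, the gain is fixed and the output is linear in the sweeps. Repeating the argument for the mean sweep values, with $CH\sigma$ in place of $CH/k$, bounds the mean errors. □

We next record what Lemma 1 says about a block $I$ of level $j$, whenever its hypotheses hold there. Let $o_l$ be the $\rho_l$-diameter of all $y$-vectors and $x$-vectors occurring in $I$, including its sub-blocks. From now on let
$$\theta_s=\min\{1,\ 2^j\alpha+H\max_{l\in L_s}o_l\},\qquad M_I=\sigma\sum_lc_lo_l^2+\sigma(2^j\alpha)^2\Theta .$$
Then
$$\sum_sw_s\theta_s^2\le6H^2M_I/\sigma\qquad\forall w\in W. \tag{9}$$

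Let $\bar e=\bar q-p(x)$ be the error of the returned price. For $j\ge1$, let $\bar e^{(1)},\bar e^{(2)}$ be these errors for the two halves, and let $\zeta$ be the error of Sec in step 5. Put $\tilde e=\lambda_j\bar e^{(1)}+(1-\lambda_j)\bar e^{(2)}$. The true prices cancel in $\kappa$, so
$$\kappa=a_j(\bar e+\zeta-\tilde e). \tag{10}$$
The inherited error $q-p(y)$ cancels both in (10) and in $\bar e^{(1)}-\bar e^{(2)}$. What remains are the errors of the three measurements of level $j$ and of one Diff in each half. Put $\nu=\alpha/(H^2\Lambda^4)$. Since $a_j\Gamma/k_j\le\nu$ and $a_j\Gamma/k_{j-1}\le2\nu$,
$$|\kappa_s|\le5\nu\theta_s,\qquad a_j|\bar e^{(1)}_s-\bar e^{(2)}_s|\le5\nu\theta_s,\qquad a_j|\zeta_s|\le\nu\theta_s^2. \tag{11}$$

**Lemma 2:** All $y$-, $z$- and $x$-vectors of the blocks lie in $W$. In a block of level $j$ with input $y$, all $y$- and $x$-vectors are $2^j\alpha$-ahead of $y$. Moreover, $y'=(1-a_j)y+a_j\bar w$, where $\bar w$ is a convex combination of the outputs $z'$ of its blocks of level 0. In a block of level 0, $|\log(z'_s/z_s)|\le1/8$.

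*Proof:* We use induction along the execution, so Lemma 1 applies to all measurements made so far.

The vectors $a$-ahead of $y$ form a convex set that grows with $a$. A vector that is $a$-ahead of one that is $a'$-ahead of $y$ is $(a+a')$-ahead of $y$. This gives the claims on $y$- and $x$-vectors. The formula for $y'$ holds with $\bar w=z'$ at level 0, and with $\bar w=\lambda_j\bar w^{(1)}+(1-\lambda_j)\bar w^{(2)}$ above it. It remains to treat the $z$-vectors.

At level 0, $\bar e$ is a sum of at most $J+2$ measurement errors, each at most $\Gamma2^J\alpha$. This bound is at most $\Lambda^{-4}$ if $J\ge1$, and at most $\Lambda^6\sqrt{H\sigma}\le\Lambda^{-3}$ if $J=0$. So $|\bar e_s|\le1$.

The slopes of $h(w)+\langle\bar q+4g,w\rangle$ are therefore at most $20H$ in absolute value, and they are at least 1 in coordinates with $g_s\ge1$. Put $\eta=\alpha/\hat\mu\le1/(200H)$. The optimality condition for $z'$ gives $|\log(z'_s/z_s)|\le20H\eta/(1-\alpha)\le1/8$. If $g_s\ge1$, it also gives
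$$z'_s\le\max\{\beta_s,e^{-\eta}z_s\}\le e^{-\eta}z_s+(1-e^{-\eta})\beta_s .$$
If $v_l(z)\le2$, then $v_l(z')\le2e^{1/8}$. Otherwise all sessions on $l$ have $g_s\ge1$, so $v_l(z')\le1+2e^{-\eta}$. In both cases $v_l(z')\le3-\eta$.

We claim that at level $j$ the output has loads at most $3-m_j$, where $m_j=\eta(1-2\delta)^j\ge\eta/2$. A geometric mean is at most the arithmetic mean, so $z^\circ$ has loads at most $3-(1-\delta)m_{j-1}$. By (11), the correction adds at most $3(e^{5\nu/\hat\mu}-1)\le30\eta/\Lambda^4\le\delta m_{j-1}$. This proves the claim. □

Thus Lemma 1 and (9)–(11) hold throughout. Every announcement is at most twice a vector of $W$, so announced loads never exceed 6.

Let $x^*$ solve **P**, and put $u=(1-\sigma)x^*+\sigma(b+(B-b)/R)$. Then $u$ is feasible, $u\in W$, and $U(u)\ge U^*-\sigma\Theta$. Our potential is
$$V(y,z)=F(y)+h(y)-F(u)-h(u)+\hat\mu\,\mathrm{KL}(u,z).$$
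For a block $I$ with input $(y,z)$, define its *dissipation* by
$$E_I=\begin{cases}D(y,x)+D(y',x)+\hat\mu\mathcal H(z,z')&\text{at level }0,\\ D(y,y')+\hat\mu\mathcal H(z,z^\circ)&\text{at higher levels.}\end{cases}$$
Let $Z_I$ be the maximum of $\hat\mu\mathcal H(z,w)$ over all $z$-vectors $w$ occurring in $I$, including those of the form $z^\circ$. We write $I'\subseteq I$ if $I'$ is $I$ or one of its sub-blocks.

**Lemma 3:** Every block $I$ of level $j$ satisfies
$$V(y',z')\le(1-a_j)V(y,z)+a_j\langle\bar e,u-\bar w\rangle+\sum_{I'\subseteq I}\pi_{I,I'}\,\Xi_{I'}. \tag{12}$$
The weights $\pi_{I,I'}\in[1/2,1]$ depend only on the position of $I'$ in $I$. At level 0, $\Xi_I=-E_I/2$. At level $j\ge1$,
$$\Xi_I=-\delta E_I+a_j\langle\zeta,u-\bar w\rangle+C\Lambda^{-4}(M_I+Z_I).$$

*Proof:*

*Case 1: $j=0$.* Expanding $F$ at $x$ and using convexity,
$$F(y')\le(1-\alpha)[F(y)-D(y,x)]+\alpha[F(u)+\langle p(x),z'-u\rangle]+D(y',x).$$
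The objective in step 2 stays convex after subtracting $\hat\mu\sum_s w_s\log w_s$. Its value at $u$ therefore exceeds its minimum by at least $\hat\mu\mathrm{KL}(u,z')$. That is,
$$\alpha h(z')+\hat\mu\mathrm{KL}(u,z')\le\alpha h(u)+\alpha\langle\bar q+4g,u-z'\rangle+(1-\alpha)\hat\mu[\mathrm{KL}(u,z)-\mathrm{KL}(z',z)].$$
Each link counted in $g$ has $v_l(z')\ge2e^{-1/8}>v_l(u)$, so $\langle g,u-z'\rangle\le0$. Adding these inequalities and using $h(y')\le(1-\alpha)h(y)+\alpha h(z')$, we get
$$V(y',z')\le(1-\alpha)V(y,z)+\alpha\langle\bar e,u-z'\rangle+D(y',x)-(1-\alpha)[D(y,x)+\hat\mu\mathcal H(z,z')].$$
By Cauchy–Schwarz, $c_l(v_l(z')-v_l(z))^2\le12\sum_{s\in S_l}(\sqrt{z'_s}-\sqrt{z_s})^2$. Since $\phi'\le4/\sigma$ and $y'-x=\alpha(z'-z)$,
$$D(y',x)\le\frac{24H\alpha^2}\sigma\mathcal H(z,z')\le\frac{\hat\mu}8\mathcal H(z,z').$$
This proves (12) at level 0.

*Case 2: $j\ge1$.* First consider the damping. We have
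$$\delta F(y)+(1-\delta)F(y^{(2)})-F(y')=\delta D(y,y')+(1-\delta)D(y^{(2)},y').$$
For positive numbers $t,t'$, the weighted AM–GM inequality gives
$$t^\delta t'^{\,1-\delta}\le2\delta\sqrt{tt'}+(1-2\delta)t'=\delta t+(1-\delta)t'-\delta(\sqrt t-\sqrt{t'})^2 .$$
Also, $h$ is convex, $\log z^\circ=\delta\log z+(1-\delta)\log z^{(2)}$, and $\mathcal H(z,z^\circ)\le\mathcal H(z,z^{(2)})$. Therefore
$$V(y',z^\circ)\le\delta V(y,z)+(1-\delta)V(y^{(2)},z^{(2)})-\delta E_I .$$

Next consider the correction. Clipping does not increase $\mathrm{KL}(u,\cdot)$, and $e^{-t}\le1-t+t^2$ for $|t|\le1$. So
$$V(y',z')\le V(y',z^\circ)+\langle\kappa,u-z^\circ\rangle+\sum_sz^\circ_s\kappa_s^2/\hat\mu .$$

Now substitute (12) for the two halves. The coefficient of $V(y,z)$ becomes $1-a_j$. The price errors of the halves add up to
$$a_j\langle\tilde e,u-\bar w\rangle-a_j\lambda_j(1-\lambda_j)\langle\bar e^{(1)}-\bar e^{(2)},\bar w^{(1)}-\bar w^{(2)}\rangle .$$
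By (10), these terms together with the correction terms equal $a_j\langle\bar e+\zeta,u-\bar w\rangle$ plus
$$\langle\kappa,\bar w-z^\circ\rangle-a_j\lambda_j(1-\lambda_j)\langle\bar e^{(1)}-\bar e^{(2)},\bar w^{(1)}-\bar w^{(2)}\rangle+\sum_sz^\circ_s\kappa_s^2/\hat\mu . \tag{13}$$

By convexity of $\mathcal H$ and the triangle inequality, any two vectors $w,w'$ among $\bar w,\bar w^{(1)},\bar w^{(2)},z^\circ$ have $\mathcal H(w,w')\le4Z_I/\hat\mu$. Cauchy–Schwarz and (9) then give
$$\sum_s\theta_s|w_s-w'_s|\le10H\sqrt{M_IZ_I/(\sigma\hat\mu)} .$$
Since $\nu\le\sqrt{\sigma\hat\mu}/(H^2\Lambda^4)$, (11) bounds the first two terms of (13) by $C\Lambda^{-4}\sqrt{M_IZ_I}$. For the third term, (9) and (11) give
$$\sum_sz^\circ_s\kappa_s^2/\hat\mu\le150\Lambda^{-8}M_I . \tag{14}$$
This yields the stated $\Xi_I$.

The weights of the first half are multiplied by $(1-\delta)(1-a_{j-1})$, and those of the second by $1-\delta$. Every weight is therefore at least $1-J\delta-2^J\alpha\ge1/2$. □

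The same product bound gives $a_J\ge2^{J-1}\alpha$. By the choice of $J$, it follows that $a_J\ge1/(4H^3\Lambda^{10})$.

**Lemma 4:** Let $E=\sum_IE_I$, summed over all blocks of an epoch. Then
$$\sum_I(M_I+Z_I)\le C(\Lambda^2E+a_J\sigma\Theta).$$

*Proof:* Fix $I$ of level $j$. The input of any sub-block is reached from the input of $I$ by passing from input to output of at most one sub-block per level. So every $y$-vector, and every $x$-vector of level 0, is joined to the input of $I$ by at most $j+3$ distinct hops. Each hop is a pair whose divergence $D$ appears in some $E_{I'}$ with $I'\subseteq I$. The other $x$-vectors are convex combinations of those of level 0, so their loads lie between loads already covered.

Apply the triangle inequality and Cauchy–Schwarz on each link, and then use (4). This gives
$$\sigma\sum_lc_lo_l^2\le C\Lambda\sum_{I'\subseteq I}E_{I'} .$$
Each block is contained in at most $J+1$ blocks. Also, the sum of $(2^j\alpha)^2$ over all blocks is at most $2(2^J\alpha)^2\le a_J$. Hence $\sum_IM_I\le C\Lambda^2E+a_J\sigma\Theta$.

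The $z$-vectors are joined in the same way by at most $2j+2$ hops. A hop either appears in some $E_{I'}$ or is a correction $(z^\circ,z')$. For a correction, $\hat\mu\mathcal H(z^\circ,z')$ is at most the left side of (14). Thus
$$Z_I\le C\Lambda\sum_{I'\subseteq I}(E_{I'}+\Lambda^{-8}M_{I'}).$$
Summing over $I$ completes the proof. □

**Proof of Theorem 1:** Here $\mu=0$, so $\alpha=\sigma/200$. By (9) and (11), every block of level $j\ge1$ has
$$a_j\langle\zeta,u-\bar w\rangle\le\nu\sum_s\theta_s^2(u_s+\bar w_s)\le\frac{12\nu H^2M_I}\sigma\le\Lambda^{-4}M_I . \tag{15}$$
In the top block of an epoch, $\bar e$ consists of the errors of one sweep and one Diff, both with length parameter $k_J$. So $|\bar e_s|\le2\Gamma\alpha$, and
$$a_J\langle\bar e,u-\bar w\rangle\le a_J\Gamma\sigma\Theta . \tag{16}$$

Apply Lemma 3 to the top block. The dissipation terms total at most $-E/(2\Lambda)$. By Lemma 4, the terms in $M_I$ and $Z_I$ total at most $C\Lambda^{-2}E+a_J\sigma\Theta$. The net coefficient of $E$ is negative, so every epoch satisfies
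$$V(y',z')\le(1-a_J)V(y,z)+Ca_J\epsilon\Theta/\Lambda^2 . \tag{17}$$
Since $\beta\le u$, the initial potential is at most $2\Theta+\Theta\log(R/\sigma)\le\Lambda\Theta$. After $\lceil\Lambda/a_J\rceil$ epochs, therefore, $V\le C\epsilon\Theta/\Lambda^2$.

*The final rates.* Let $\tau_l$ be the least $t\ge0$ at which $y-t(y-b)$ does not overload $l$. Every $s\in S_l$ has $t_s\ge\tau_l$, so $\hat x$ is feasible. Also, $t_s\le\sigma+2\sum_{l\in L_s}\tau_l$ and $\tau_l\sum_{s\in S_l}(y_s-b_s)=c_l(v_l(y)-1)^+$. Since $\phi\ge2$ on $[1,\infty)$,
$$U(y)-U(\hat x)\le3\sigma\Theta+2\sum_lc_l(v_l(y)-1)^+\le3\sigma\Theta+F(y).$$
From $\phi(v)\le\min\{2\pi,4\sigma/(1-v)\}$ on $[0,1)$ we get $\int_0^1\phi\le\Lambda\sigma$. By convexity, $F(u)\le\Lambda\sigma\sum_lc_lv_l(u)\le H\Lambda\sigma\Theta$. On $W$, the entropy term of $h$ lies in $[-3H\Lambda\sigma\Theta,0]$. Combining these bounds with $U(u)\ge U^*-\sigma\Theta$ gives
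$$U^*-U(\hat x)\le V(y,z)+8H\Lambda\sigma\Theta . \tag{18}$$
The right side is at most $\epsilon\Theta$.

*The number of slots.* By Lemma 1, an epoch takes
$$\sum_{j=0}^J2^{J-j}\,O\big(\Lambda^2(k_j+H^2)\big)=O\big(\Lambda^3/\alpha+2^JH^2\Lambda^2\big)$$
slots. By the two lower bounds on $a_J$, all the epochs together take $O(H^3\Lambda^{14}/\alpha)$ slots. Finally, for any $\mu$,
$$1/\alpha\le200H\Lambda^{18}/\sqrt{\epsilon(\epsilon+\mu)} .$$
Setting $\mu=0$ gives the stated bound. □

**Proof of Theorem 2:** The relation $\alpha=\sigma/200$ was used only in (15) and (16). We replace these by bounds in expectation.

In a block of level $j\ge1$, the vector $\bar w$ is fixed before Sec is called. By Lemma 1, $\mathbb E\langle\zeta,u-\bar w\rangle\le4\Gamma\sigma\Theta$. The weights in (12) are deterministic, and the numbers $a_j$ sum to at most $J2^J\alpha\le\Lambda a_J$ over these blocks. These terms therefore contribute at most $4a_J\Lambda\Gamma\sigma\Theta$ in expectation.

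In the top block, write $u-\bar w=(u-z)+(z-\bar w)$, where $z$ is the input of the epoch. Since $z$ is fixed before both measurements in $\bar e$, we have $\mathbb E\langle\bar e,u-z\rangle\le8\Gamma\sigma\Theta$. For the other part, $|\bar e_s|\le2\Gamma\alpha$ and Cauchy–Schwarz give
$$a_J\langle\bar e,z-\bar w\rangle\le2a_J\Gamma\alpha\sqrt{12\Theta Z_I/\hat\mu}\le\Lambda^{-4}Z_I+Ca_J\Lambda^{16}H\sigma\Theta .$$
Lemma 4 absorbs the term in $Z_I$ as before, and $\Lambda^{16}H\sigma=\epsilon/\Lambda^2$. So (17) holds in expectation. Feasibility, (18) and the slot count hold on every sample path, and the theorem follows. □

**Proof of Theorem 3:** Put $n=2T+2$ and $\mu'=\max\{\mu,1/n\}$. For $m\in\{n,n+1\}$, consider the network with sessions $-m,\ldots,m$, in which each pair of consecutive sessions shares its own link of capacity 1. Every session has the interval $[1/4,3/4]$ and the utility $f(x)=x/2-\mu'x\log x$. Then $1/8\le f'\le1$ and $f''\le-\mu'$. The assumptions hold, and $\Theta\le n+2$.

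The equation $(m+1)f'(\frac12+t)=mf'(\frac12-t)$ is equivalent to
$$f'\big(\tfrac12+t\big)=m\mu'\log\frac{1+2t}{1-2t}.$$
Since $m\mu'\ge1$, it has a root $t_m\in(0,1/4)$. The logarithm is at most $6t$ on this interval, so $t_m\ge1/(48m\mu')$.

Give rate $\frac12+t_m$ to the sessions with the parity of $m$, and $\frac12-t_m$ to the others. This fills every link. Number the links $1,\ldots,2m$ from the left and put $P=f'(\frac12+t_m)$. Assign the multiplier $iP/m$ to link $2i$, and $(m-i)P/m$ to link $2i+1$. These are nonnegative, and along each path they sum to the session's marginal utility. So this allocation $x^*$ is optimal, and every feasible $x$ satisfies
$$U^*-U(x)\ge\tfrac{\mu'}2\|x-x^*\|^2 .$$

Run the algorithm on both networks with the same identifiers and random choices. Information advances by one session per slot, so the $n+1$ sessions with $|i|\le T+1$ output the same rates in both. Their optimal rates in the two networks differ by $t_n+t_{n+1}\ge1/(24(n+1)\mu')$. The two losses therefore sum to at least
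$$\frac{\mu'}4(n+1)(t_n+t_{n+1})^2\ge\frac1{2304(n+1)\mu'} .$$
One of the networks has expected loss at least half of this. Since $\Theta\le n+2$ and $(n+1)(n+2)\mu'\le C(T+\mu T^2)$, the theorem follows. □
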